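\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\begin{frontmatter}

\title{Sharp Thresholds for Empirical Entropy over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the Kolmogorov complexity of a string of known length $m$
over $n$ characters can exceed $cm$ times its $\ell$th-order empirical
entropy.  For fixed $c>1$ and $n\to\infty$ we determine the worst-case
excess to within a factor of $1+o(1)$, uniformly in $m$ and $\ell\geq1$.
Its maximum over $m$ is asymptotic to $(c/e)\log_2(e)\,n^{\ell+1/c}$ bits,
and for random strings the excess changes sign at $m\sim n^{\ell+1/c}$.
This closes the gap in a threshold theorem of Gagie and removes the
assumption that $\ell$ is fixed.  We also find the asymptotic maximum when
$c$ varies with $n$, provided $1<c\in o(\log n)$.
\end{abstract}

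\end{frontmatter}


\section{Introduction}
\label{introduction}

No lossless compressor can beat the Kolmogorov complexity of its input by
more than an additive constant.  Since that quantity cannot be computed,
compressors are usually measured against \emph{empirical entropy} instead.
Let $[n]=\{1,\ldots,n\}$ and $S=s_1\cdots s_m\in[n]^m$, and let $\log$ mean
$\log_2$.  For a \emph{context} $\alpha\in[n]^\ell$, let $S_\alpha$ list,
from left to right, the characters that come directly after occurrences of
$\alpha$ in $S$.  If a string $x$ has length $k$ and contains $k_a$ copies
of each character $a$, then
\[H_0(x)=\sum_a\frac{k_a}{k}\log\frac{k}{k_a}\ ,\qquad\mbox{and}\qquad
H_\ell(S)=\frac1m\sum_{|\alpha|=\ell}|S_\alpha|H_0(S_\alpha)\ .\]
In BANANAS, for instance, only A has two different successors, so
$H_1=\frac37H_0(\mathrm{NNS})\approx0.39$.  Throughout, $n\geq2$ and
$\ell\geq1$.

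We write $K(S)$ for the length of the shortest self-delimiting program that
prints $S$ when given $m$, $n$ and $\ell$ (see~\cite{LV97}).  Thus
$K(S)\leq m\log n+O(1)$, and Kraft's inequality
$\sum_{S\in[n]^m}2^{-K(S)}\leq1$ holds.  Plain, unconditional complexity
differs from $K(S)$ by $O(\log(mn\ell))$ bits.  Near the thresholds we
study this is $O(\log m)$, which is too little to move them.

Guarantees for compressors often consist of a multiple of $mH_\ell(S)$ plus
an additive term; the analyses of the Burrows-Wheeler Transform by
Manzini~\cite{Man01} and by Kaplan, Landau and Verbin~\cite{KLV07} are
examples.  Gagie~\cite{Gag06} asked when even the shortest program meets
such a guarantee, that is, when
\begin{equation}
\label{goal}
K(S)<(cH_\ell(S)+\epsilon)m\ .
\end{equation}
For fixed $c\geq1$ and $\epsilon>0$, he proved that (\ref{goal}) eventually
holds for all strings if $n^{\ell+1/c}\log n\in o(m)$.  Conversely, if
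$\ell$ and $\beta\in(0,1/c)$ are fixed and
$m\in O(n^{\ell+1/c-\beta})$, he proved that it fails for almost all
strings, even with $\epsilon=\frac\beta3\log n$.  The two conditions are a
factor of $n^\beta\log n$ apart, and he left open the problem of letting
$\ell$ grow in the second.  His upper bound rests on storing an approximate
probability distribution in $O(n^{1/c}\log n)$ bits, a task for which he
showed $\omega(n^{1/c-\beta})$ bits are needed.  These ideas were later
carried over to compression with limited memory~\cite{GM07,Gag09} and to
storing prefix codes~\cite{GNNO15}, but we know of no work that closes
either gap for $c>1$.  Ga\'nczorz~\cite{Gan18} proved related lower bounds
that apply to compressors based on parsing.

The case $c=1$ belongs to universal coding and is better understood.
Shtarkov~\cite{Sht87} expressed the optimal additive term as the logarithm
of a sum of maximum likelihoods.  Orlitsky and Santhanam~\cite{OS04} and
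Szpankowski and Weinberger~\cite{SW12} estimated this sum for memoryless
sources over large alphabets, and Jacquet and Szpankowski~\cite{JS04} did
so for Markov sources with fixed order and alphabet.  Tatwawadi, Jiao and
Weissman~\cite{TJW18} showed that the threshold for vanishing average
redundancy of first-order chains has order $n^2$.  When $c=1$ the additive
term grows without bound as $m$ does.  When $c>1$, as we will see, it
levels off.

In this paper we study the worst-case excess
\[R_c(m)=\max_{S\in[n]^m}\{K(S)-cmH_\ell(S)\}\ .\]
We use the abbreviations
\[N=n^{\ell+1/c}\ ,\qquad\delta=c-1\ ,\qquad
\gamma=\frac{\log e}{e}\approx0.531\ .\]
Section~\ref{upper_bounds} gives upper bounds and
Section~\ref{lower_bounds} shows they are attained.  Our main result
(Theorem~\ref{main}) is that, for fixed $c>1$ and $n\to\infty$, uniformly
in $\ell$ and $m$,
\begin{equation}
\label{regimes}
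R_c(m)\sim
\begin{cases}
m\log n&\mbox{if $m\leq n^\ell$,}\\
cm\log(N/m)&\mbox{if $n^\ell\leq m\leq N/e$,}\\
c\gamma N&\mbox{if $m\geq N/e$.}
\end{cases}
\end{equation}
For fixed $c>1$ and alphabets of any size, bounded or not, we show that
$N\in o(m)$ is necessary and sufficient for (\ref{goal}) to hold
eventually, for all strings and each fixed $\epsilon>0$
(Corollary~\ref{all_strings}).  For $n\to\infty$ we also find the
asymptotic value of $\sup_mR_c(m)$ whenever $1<c\in o(\log n)$, however
close $c$ is to $1$ (Theorem~\ref{tradeoff}), and the asymptotically
optimal space for approximate distributions when $c>1$ and $\epsilon>0$ are
fixed (Theorem~\ref{incomp_pds}).

These results show there are really two threshold phenomena.  Fix $c>1$ and
$0<\epsilon<c\log e$ and let $n\to\infty$.  Then (\ref{goal}) becomes true
for almost all strings at $m\sim2^{-\epsilon/c}N$, but for all strings only
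at the larger length $m\sim c\gamma N/\epsilon$.  Theorem~\ref{random}
locates the first threshold to within $\sqrt m\log^4m$ characters.  That
theorem allows any fixed $c\geq1$ and any $n$ and $\ell$, provided
$(\log n-\epsilon)/c$ stays bounded away from both $0$ and $\log n$.


\section{Upper bounds}
\label{upper_bounds}

We first reduce the problem to a single context.  Consider Shtarkov's sum
with each term raised to the power $c$, and define
\[Z_c(n,k)=\sum_{x\in[n]^k}2^{-ckH_0(x)}\ ,\qquad
\Psi(c,\epsilon)=\sup_{k\geq0}\,\{\log Z_c(n,k)-\epsilon k\}\ .\]
Here $Z_c(n,0)=1$, so $\Psi\geq0$.  We store each $S_\alpha$ by its rank in
a list, as in enumerative coding~\cite{Cov73}.  Its exact length may be too
expensive to record, so we pad it first.

\begin{lem}
\label{reduction}
Let $c\geq1$, $\epsilon\geq0$ and $\eta=2^{-b}$ for a positive integer $b$.
Every $S\in[n]^m$ satisfies
\[K(S)\leq(1+4\eta)\left((cH_\ell(S)+\epsilon)m
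+n^\ell\Psi(c,\epsilon)\right)+O(n^\ell\log(n/\eta))\ ,\]
where the hidden constant is absolute.
\end{lem}

\begin{pf}
We store $b$, the first $\min(\ell,m)$ characters of $S$, and one record
for each context $\alpha$.  Let $x=S_\alpha$ and $k=|x|$.  If $x$ contains
at most one distinct character, the record is a flag and that character
(any character, if $x$ is empty).

Otherwise $x$ has at least $k$ distinct rearrangements, so
$kH_0(x)\geq\log k$.  Round $k$ up to a number $k'=i2^j\leq(1+\eta)k$ with
$i\leq2^{b+1}$ and $0\leq j\leq\log k$.  Since
\begin{equation}
\label{absorb}
2\log(1+y)\leq\eta y+O(b)\qquad\mbox{for all $y\geq0$,}
\end{equation}
we can store $i$ and $j$ in $\eta kH_0(x)+O(b)$ bits.  Extend $x$ to a
string $x'$ of length $k'$ by appending copies of a most frequent
character.  The distribution of characters in $x'$ majorizes that in $x$,
so $H_0(x')\leq H_0(x)$.

Sort $[n]^{k'}$ by increasing $H_0$, breaking ties lexicographically; this
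is computable because $2^{k'H_0}$ is rational.  If $x'$ has rank $r$, then
$r2^{-ck'H_0(x')}\leq Z_c(n,k')$, so
\[\log r\leq(1+\eta)k(cH_0(x)+\epsilon)+\Psi(c,\epsilon)\ .\]
Elias's code~\cite{Eli75} stores $r$ in at most
$\log r+2\log(1+\log r)+1$ bits, which is at most $(1+\eta)\log r+O(b)$ by
(\ref{absorb}).  As $(1+\eta)^2+\eta\leq1+4\eta$, summing over the contexts
gives the stated length.

The decoder repeatedly looks up the record for the last $\ell$ characters
it has printed.  It prints the single character stored there or the next
unread character of $x'$, as appropriate.  It stops after $m$ characters,
and so never reaches any padding.
\qed
\end{pf}

To estimate $\Psi$ we use the weights $w_0=1$ and $w_j=j^je^{-j}/j!$, which
are standard in the case $c=1$~\cite{SW12,YB17}.  By Stirling's formula,
$1/(e\sqrt j)\leq w_j\leq1/\sqrt{2\pi j}$ for $j\geq1$.  Grouping strings
by their character counts gives, with $0^0=1$,
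\begin{equation}
\label{types}
Z_c(n,k)=\frac1{w_k}\sum_{k_1+\cdots+k_n=k}\ \prod_{a=1}^n
w_{k_a}\left(\frac{k_a}{k}\right)^{\delta k_a}\ .
\end{equation}
The next lemma removes the dependence on $k$.

\begin{lem}
\label{power_sum}
For $c>1$, $\epsilon\geq0$ and any $u>0$,
\[\Psi(c,\epsilon)\leq\delta\gamma u+n\log F+\log(2n^{3/2})\ ,
\quad\mbox{where}\quad
F=\sum_{j\geq0}w_j2^{-\epsilon j}\min(j/u,1/2)^{\delta j}\ .\]
In particular, if $u=(n/2^\epsilon)^{1/c}$, then
\[\Psi(c,\epsilon)\leq c\gamma u+\frac{5\cdot20^\delta u^2}{\delta n}
+\log(2n^{3/2})\ .\]
\end{lem}

\begin{pf}
Let $k\geq1$.  At the cost of a factor of $n$, restrict (\ref{types}) to
terms in which $k_1$ is a largest count.  Then $k_1\geq k/n$, so
$w_{k_1}/w_k\leq2\sqrt n$, and $k_a/k\leq1/2$ for $a\geq2$.

Call $a\geq2$ \emph{light} if $k_a<u/2$, and let $k_0\leq k$ be the sum of
the light counts.  Differentiation shows
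\begin{equation}
\label{peak}
y\log(u/y)\leq\gamma u\quad\mbox{for $y>0$, with equality at $y=u/e$.}
\end{equation}
Hence $(u/k)^{k_0}\leq2^{\gamma u}$.  Writing $k_a/k=(k_a/u)(u/k)$ for each
light $a$, we obtain
\[\prod_{a=1}^n(k_a/k)^{\delta k_a}
\leq2^{\delta\gamma u}\prod_{a=2}^n\min(k_a/u,1/2)^{\delta k_a}\ .\]
Also $2^{-\epsilon k}\leq\prod_{a\geq2}2^{-\epsilon k_a}$.  Letting
$k_2,\ldots,k_n$ range freely now gives
$2^{-\epsilon k}Z_c(n,k)\leq2n^{3/2}2^{\delta\gamma u}F^{n-1}$, and the
first claim follows because $F\geq1$.

If $u=(n/2^\epsilon)^{1/c}$, then $2^{-\epsilon}u^{-\delta}=u/n$.  For
$j\geq2$ we have
\[\min(j/u,1/2)^j\leq(j/u)^22^{2-j}\leq20u^{-2}2^{-j/2}\ .\]
Since $w_1=1/e$ and $\sum_{j\geq1}2^{-\delta j/2}\leq2/(\delta\ln2)$,
\[F\leq1+\frac{u}{en}+\frac{2\cdot20^\delta}{\delta\ln2}\cdot
\frac{u^2}{n^2}\ .\]
The second claim follows from $\log F\leq(F-1)\log e$.
\qed
\end{pf}

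\begin{thm}
\label{comp_strings}
Let $c>1$, $\epsilon\geq0$ and $u=(n/2^\epsilon)^{1/c}$.  Every
$S\in[n]^m$ satisfies
\[K(S)\leq(cH_\ell(S)+\epsilon)m+n^\ell\left(c\gamma u
+O\left(\frac{20^\delta u^2}{\delta n}+\log\frac{cn}{\delta}\right)
\right)\ ,\]
where the hidden constant is absolute.
\end{thm}

\begin{pf}
Let $\eta$ be the largest power of $2$ not exceeding $\delta/(8cn^2)$, so
$\log(n/\eta)\in O(\log(cn/\delta))$.  Apply Lemmas~\ref{reduction}
and~\ref{power_sum} to $c'=c/(1+4\eta)$ and
$\epsilon'=\epsilon/(1+4\eta)$.  We have
\begin{equation}
\label{perturb}
\left(1-\frac1{2n^2}\right)\delta\leq c'-1\leq\delta\ ,
\end{equation}
and $u'=(n/2^{\epsilon'})^{1/c'}=un^{4\eta/c}=(1+O(1/(cn)))u$.  Because
$u\leq n$, the main term per context is
$(1+4\eta)c'\gamma u'=c\gamma u+O(1)$.  The error terms change by at most
constant factors.
\qed
\end{pf}

When $c$ is close enough to $1$, the first error term in
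Theorem~\ref{comp_strings} dominates, and we need the whole series $F$.
Define
\[G(z)=\sum_{j\geq0}w_jz^j\ ,\qquad\Gamma=cn\log G(n^{1/c-1})\ .\]
(In terms of the tree function $T(z)=ze^{T(z)}$, which also appears
in~\cite{SW12}, we have $G(z)=1/(1-T(z/e))$.)  The function
$g(t)=\log G(e^{-t})$ is positive and continuous for $t>0$.  As
$t\to\infty$ we have $g(t)\sim\gamma e^{-t}$, and as $t\to0$ we have
$g(t)\sim\frac12\log(1/t)$, because $w_j\in\Theta(j^{-1/2})$.  Considering
subsequences on which $t$ tends to $0$, a positive limit or $\infty$, we
see that
\begin{equation}
\label{regular}
g(t')\sim g(t)\qquad\mbox{whenever $t'-t\in o(\min(1,t))$.}
\end{equation}

Suppose $n\to\infty$ and $1<c\in o(\log n)$, so $n^{1/c}\to\infty$.  Put
$t=\delta\ln n$, so $\Gamma=cn\,g(t/c)$.  Call $\delta$ \emph{large} if
$\delta\geq(\ln n)^{-2/3}$ and \emph{small} otherwise.  By passing to
subsequences we may treat these cases separately.  If $\delta$ is large,
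then $t/c\geq\frac12(\ln n)^{1/3}$, so
\begin{equation}
\label{large}
\Gamma\sim c\gamma n^{1/c}\ .
\end{equation}
If $\delta$ is small, then
\begin{equation}
\label{small}
\Gamma\sim ng(t)\ ,\qquad n^{1/c}\in O(\Gamma)\ ,\qquad
\sqrt n\log(n/\delta)\in o(\Gamma)\ .
\end{equation}
The first relation follows from (\ref{regular}), as
$t-t/c\leq\delta t=\delta^2\ln n\to0$.  The second follows from
$G(z)\geq1+z/e$.  The third follows from the second if $\delta\geq1/n$, and
from $g(t)\sim\frac12\log(1/\delta)$ otherwise.

\begin{thm}
\label{comp_varying}
If $n\to\infty$ and $1<c\in o(\log n)$, then
$R_c(m)\leq(1+o(1))n^\ell\Gamma$, uniformly in $\ell$ and $m$.
\end{thm}

\begin{pf}
Suppose $\delta$ is large, and apply Theorem~\ref{comp_strings} with
$\epsilon=0$ and $u=n^{1/c}$.  Once $u\geq400$,
\[\frac{20^\delta u^2}{\delta n}
=\frac u\delta\left(\frac{20}{u}\right)^\delta
\leq u\,(\ln n)^{2/3}e^{-t/(2c)}\in o(u)\ .\]
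Also $\log(cn/\delta)\in O(\log n)=O(c\log u)\subset o(cu)$.  The claim
follows from (\ref{large}).

Suppose $\delta$ is small.  We first show
$\Psi(c,0)\leq(1+o(1))ng(t)$.  If $\delta<e^{-\sqrt{\ln n}}$, use
Lemma~\ref{power_sum} with $u=1$; then
$\log F=g(\delta\ln2)\sim\frac12\log(1/\delta)\sim g(t)$.  Otherwise use it
with $u=n^{1/c}$, and split $F$ at
$J=\lceil\delta^{-1}\log(n/\delta)\rceil$:
\[F\leq G\left((J/u)^\delta\right)+\sum_{j>J}2^{-\delta j}
\leq G(e^{-t'})+\frac2n\ ,\qquad t'=\frac tc-\delta\ln J\ .\]
Since $\ln J\in O(\sqrt{\ln n})$, we have $t'-t\in o(\min(1,t))$.  Thus
$n\log F\leq(1+o(1))ng(t)+O(1)$.  In both cases the remaining terms in
Lemma~\ref{power_sum} are negligible by (\ref{small}).

Now take $\eta$ and $c'$ as in the proof of Theorem~\ref{comp_strings}.
The estimate just proved applies to $c'$, and by (\ref{perturb}) and
(\ref{regular}) it gives $\Psi(c',0)\leq(1+o(1))ng(t)$.
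Lemma~\ref{reduction} and (\ref{small}) complete the proof.
\qed
\end{pf}

We end this section with probability distributions.  For
$P=p_1,\ldots,p_n$ and $Q=q_1,\ldots,q_n$, let
$H(P)=\sum_ip_i\log(1/p_i)$ and $D(P\|Q)=\sum_ip_i\log(p_i/q_i)$.  We
follow Gagie's idea~\cite{Gag06} of recording only the largest
probabilities, but show that $O(n^{1/c}/\log n)$ of them are enough.  The
saving comes from charging the error on the unrecorded probabilities partly
to the entropy of the recorded ones.

\begin{lem}
\label{comp_pds}
Fix $c>1$ and $\epsilon>0$ and let $n\to\infty$.  Given any distribution
$P$ over $[n]$, we can store a distribution $Q$ with
$D(P\|Q)<(c-1)H(P)+\epsilon$ in $(1+o(1))c\gamma(n/2^\epsilon)^{1/c}$ bits.
\end{lem}

\begin{pf}
Let $\xi=1/\log n$, $\epsilon'=\epsilon-3\xi$ and
$u=(n/2^{\epsilon'})^{1/c}$, and let $d$ be the least integer with
$\delta(d-2)\log d\geq c\gamma u$.  For large $n$ we have $\epsilon'>0$ and
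$d<n$.  For the analysis, assume $p_1\geq\cdots\geq p_n$.  Put
$\theta=\sum_{i>d}p_i$.  Let $Q'$ agree with $P$ on the first $d$
characters and spread $\theta$ evenly over the others.  We claim
$D(P\|Q')\leq\delta H(P)+\epsilon'$.

This is clear if $\theta=0$.  Otherwise let $p=p_d$ and $k=\theta/p$.
Since $p_i\leq p$ for $i>d$, we have $D(P\|Q')\leq\theta\log(n/k)$.  At
most two probabilities exceed $1/e$, the function $y\log(1/y)$ increases on
$(0,1/e]$, and $1/p\geq\max(d,k)$.  Therefore
\[H(P)\geq(d-2)p\log d+\theta\log k\ ,\]
and by (\ref{peak}),
\[D(P\|Q')-\delta H(P)\leq\theta\log\frac{n}{k^c}-pc\gamma u
=\theta\epsilon'+cp\left(k\log\frac uk-\gamma u\right)\leq\epsilon'\ .\]

To obtain $Q$, round each of $p_1,\ldots,p_d,\theta$ up to the next number
$n^{-2}(1+\xi)^j$ with integer $j\geq0$, and normalize.  The rounded
numbers sum to at most $1+2\xi$, so the relative entropy grows by at most
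$\log(1+2\xi)<3\xi$.  We store the set of $d$ characters and the exponents
$j\in O(\log^2n)$ in $\log\binom nd+O(d\log\log n)$ bits.  Since
$\log d\sim(\log n)/c$, this is asymptotic to
$d\log(n/d)\sim\delta d\log d\sim c\gamma u$.
\qed
\end{pf}


\section{Lower bounds}
\label{lower_bounds}

In a random string of length $kn^\ell$, with $k$ large but much smaller
than $n$, a typical context has about $k$ successors, nearly all distinct.
It contributes about $k\log n$ bits to the complexity and $k\log k$ to
$mH_\ell$.  By (\ref{peak}), $k\log n-ck\log k$ has maximum
$c\gamma n^{1/c}$, which matches Theorem~\ref{comp_strings}.  The obstacle
to making this precise for growing $\ell$, noted in~\cite{Gag06}, is that
occurrences of a given context can overlap.  We avoid it by counting equal
pairs of substrings.

Suppose $M=m-\ell>0$ and $d\in\{\ell,\ell+1\}$.  For $i\leq M$, call
$s_i\cdots s_{i+d-1}$ the $i$th \emph{window}.  Let $W_\alpha$ count the
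windows equal to $\alpha\in[n]^d$, and let $V_i$ count the other windows
equal to the $i$th.  Then $mH_\ell(S)=B_\ell-B_{\ell+1}$, where
\[B_d=\sum_{|\alpha|=d}W_\alpha\log W_\alpha
=\sum_{i=1}^M\log(1+V_i)\geq0\ .\]
If $S$ is uniformly random, any two windows are equal with probability
exactly $n^{-d}$, even when they overlap: as we reveal $S$ from left to
right, each character of the later window must match one already revealed.
Thus $\Ex[V_i]\leq M/n^d$, and Jensen's inequality, applied to each
expression for $B_d$, gives
\begin{equation}
\label{jensen}
\log(M/n^d)\leq\Ex[B_d]/M\leq\log(1+M/n^d)\ .
\end{equation}
In particular $\Ex[H_\ell(S)]\leq\log(1+m/n^\ell)$, which also holds
trivially if $m\leq\ell$.

\begin{lem}
\label{prefix}
For $c\geq1$ and integers $1\leq m_0\leq m$,
\[R_c(m)\geq m_0\left(\log n-c\log(1+m_0/n^\ell)\right)-\Delta\ ,\]
where $\Delta=0$ if $m_0=m$, and
$\Delta\in O(c\ell(1+m_0/n^\ell)\log(m_0+\ell))$ otherwise.
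\end{lem}

\begin{pf}
Choose $S_0\in[n]^{m_0}$ uniformly.  Every prefix-free encoding of $S_0$
has expected length at least $m_0\log n$.  If $m_0=m$, the claim follows by
taking the expectation of $K(S_0)-cmH_\ell(S_0)$.

Otherwise let $I$ be the set of positions at which an occurrence of
$1^\ell$ ends in $S_0$, so $\Ex[|I|]\leq m_0/n^\ell$.  Change the
characters in these positions to $2$, which leaves no occurrence of
$1^\ell$, and append $1^{m-m_0}$ to obtain $S$.  Since $S$ and $I$
determine $S_0$,
\[\Ex[K(S)]\geq m_0\log n-(\Ex[|I|]+1)\lceil\log(m_0+1)\rceil\ .\]

The increment $(j+1)\log(j+1)-j\log j$ increases with $j$ and lies between
$0$ and $\log(e(j+1))$.  Hence, if $x'$ is obtained by inserting one
character into $x$,
\begin{equation}
\label{insert}
0\leq|x'|H_0(x')-|x|H_0(x)\leq\log(e|x'|)\ .
\end{equation}
Each changed character affects at most $\ell+1$ pairs consisting of a
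context and its successor.  The appended run adds at most $\ell$ pairs
whose context is not $1^\ell$.  The context $1^\ell$ is followed only by
$1$s in $S$, so it contributes nothing.  Thus
\[mH_\ell(S)\leq m_0H_\ell(S_0)+(|I|+1)(\ell+1)\log(e(m_0+\ell))\ ,\]
and we again take expectations.
\qed
\end{pf}

Let $\phi(\lambda)=\lambda\log(1/\lambda)$ for $0<\lambda\leq1/e$ and
$\phi(\lambda)=\gamma$ for $\lambda\geq1/e$.

\begin{thm}
\label{main}
Fix $c>1$.  For all $n\geq2$, $\ell\geq1$ and $m\geq1$,
\[R_c(m)=\left(1+O(n^{1/c-1})\right)cN\phi(m/N)+O(n^\ell\log n)\ ,\]
where the hidden constants depend only on $c$.  Moreover, (\ref{regimes})
holds as $n\to\infty$, uniformly in $\ell$ and $m$.
\end{thm}

\begin{pf}
For the upper bound, apply Theorem~\ref{comp_strings}.  If $m\leq N/e$,
take $\epsilon=c\log(N/(em))$, so $u=em/n^\ell$; otherwise take
$\epsilon=0$.  In both cases
$\epsilon m+c\gamma un^\ell=cN\phi(m/N)$ and $u/n\leq n^{1/c-1}$.

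For the lower bound, Lemma~\ref{prefix} and the inequality
$m_0\log(1+n^\ell/m_0)\leq n^\ell\log e$ give
\begin{equation}
\label{lower}
R_c(m)\geq cm_0\log(N/m_0)-cn^\ell\log e-\Delta\ .
\end{equation}
If $m\leq N/e$, take $m_0=m$.  Otherwise take $m_0=\lceil N/e\rceil$; then
$m_0\log(N/m_0)\geq\gamma N-O(1)$ and
$\Delta\in O(\ell^2n\log n)\subseteq O(n^\ell\log n)$.

If $m\geq n^\ell\log n$, then $N\phi(m/N)\in\Omega(n^\ell\log^2n)$ because
$\phi$ is non-decreasing, and (\ref{regimes}) follows.  If
$m\leq n^\ell\log n$, then Lemma~\ref{prefix} with $m_0=m$ gives
\[m(\log n-c\log(1+\log n))\leq R_c(m)\leq m\log n+O(1)\ .\]
This also agrees with (\ref{regimes}), since $c\log(N/m)\sim\log n$ for
$n^\ell\leq m\leq n^\ell\log n$.
\qed
\end{pf}

\begin{cor}
\label{all_strings}
Fix $c>1$ and let $n\geq2$ and $\ell\geq1$ depend on $m$.
\begin{enumerate}
\item We have $N\in o(m)$ if and only if, for each fixed $\epsilon>0$,
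(\ref{goal}) holds for all sufficiently large $m$ and all $S\in[n]^m$.
\item Fix $\epsilon>0$ and suppose $n\to\infty$.  Let
$\lambda^*=c\gamma/\epsilon$ if $\epsilon\leq c\log e$, and
$\lambda^*=2^{-\epsilon/c}$ otherwise.  For sufficiently large $m$,
(\ref{goal}) holds for every string if $\liminf m/N>\lambda^*$, and fails
for some string if $\limsup m/N<\lambda^*$.
\end{enumerate}
\end{cor}

\begin{pf}
When $n\to\infty$, (\ref{regimes}) says
$R_c(m)/m\sim\min(\log n,c\phi(\lambda)/\lambda)$ with $\lambda=m/N$.  The
function $c\phi(\lambda)/\lambda$ is strictly decreasing and equals
$\epsilon$ at $\lambda^*$, which proves the second claim.

Theorem~\ref{main} gives $R_c(m)\leq O(N)$, so $N\in o(m)$ is sufficient in
the first claim.  If $N\notin o(m)$, there is a subsequence on which
$m\in O(N)$ and either $n\to\infty$ or $n$ is constant.  It is enough to
show $R_c(m)\in\Omega(m)$ there.  In the former case this follows from
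(\ref{regimes}).  In the latter, $\ell\to\infty$.  Apply
Lemma~\ref{prefix} with
$m_0=\min(m,\lfloor(2^{1/(2c)}-1)n^\ell\rfloor)\in\Omega(m)$ to get
$R_c(m)\geq m_0/2-\Delta$.  Either $\Delta=0$, or $m_0\in\Theta(n^\ell)$
and $\Delta\in O(\ell^2)\subset o(m_0)$.
\qed
\end{pf}

We turn to the threshold for almost all strings.  Let $\Pi_\mu$ be a
Poisson random variable with mean $\mu$, and define
\[L(\mu)=\Ex[\log(1+\Pi_\mu)]\ ,\qquad h_n(\tau)=L(\tau)-L(\tau/n)\ .\]
Such Poisson expressions are known to describe the empirical entropy of
independent samples (see, e.g.,~\cite{Pan03}); we need a version for
overlapping windows that is uniform in $n$ and $\ell$.

The identity $\mu\Ex[f(\Pi_\mu+1)]=\Ex[\Pi_\mu f(\Pi_\mu)]$ and Jensen's
inequality give $\log\mu\leq L(\mu)\leq\log(1+\mu)$, so
\begin{equation}
\label{hbounds}
\log\frac{\tau}{1+\tau/n}\leq h_n(\tau)\leq\log(1+\tau)\ .
\end{equation}
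The same identity shows that $A(\mu)=\mu L'(\mu)$ is the expectation of
$\Pi_\mu\log(1+1/\Pi_\mu)$, read as $0$ when $\Pi_\mu=0$.  Because
$j\log(1+1/j)$ increases strictly with $j$, the function $A$ is continuous
and increases strictly from $0$ to $\log e$.  Thus
\begin{equation}
\label{slope}
0<\tau h_n'(\tau)=A(\tau)-A(\tau/n)<\log e\ ,
\end{equation}
and $h_n$ increases strictly from $0$ to $\log n$.

We use two standard tools.  The first is the Chen-Stein
bound~\cite[Theorem~1]{AGG89}, which is often applied to word counts.
Suppose $Y=\sum_jX_j$ is a sum of binary random variables with mean
$\nu>0$, and each $X_j$ is independent of the family of variables indexed
outside a set $\mathcal N_j\ni j$.  Then the total variation distance
between $Y$ and $\Pi_\nu$ is at most
\begin{equation}
\label{stein}
\frac1\nu\sum_j\sum_{j'\in\mathcal N_j}\Ex[X_j]\Ex[X_{j'}]
+\frac1\nu\sum_j\sum_{j'\in\mathcal N_j\setminus\{j\}}\Ex[X_jX_{j'}]\ .
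\end{equation}
The second is McDiarmid's inequality~\cite{McD89}.  If changing one of $m$
independent arguments changes a function by at most $a$, then the function
is at least $s$ from its mean with probability at most
$2e^{-2s^2/(ma^2)}$.

\begin{lem}
\label{poisson}
Let $n\geq2$, $\ell\geq1$ and $m\geq2$, and choose $S\in[n]^m$ uniformly.
With probability at least $1-1/m$,
\[H_\ell(S)=h_n(m/n^\ell)+O\left(\log^3m/\sqrt m\right)\ ,\]
where the hidden constant is absolute.
\end{lem}

\begin{pf}
Both $H_\ell(S)$ and $h_n(m/n^\ell)$ lie in $[0,\log(1+m)]$, so we may
assume $m$ is large.  If $n^\ell\geq m^3$, then with probability at least
$1-1/m$ no context repeats and $H_\ell(S)=0$, while
$h_n(m/n^\ell)\in O(m^{-2})$.  So assume $\ell\leq3\log m$.  For
$d\in\{\ell,\ell+1\}$ and $\mu=M/n^d$, we claim
\begin{equation}
\label{mean}
\Ex[B_d]/M=L(\mu)+O\left(\log^2m/\sqrt m\right)\ .
\end{equation}
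If $n^d\leq\sqrt m$, this follows from (\ref{jensen}), since both
$\Ex[B_d]/M$ and $L(\mu)$ lie between $\log\mu$ and $\log(1+\mu)$.

Suppose $n^d>\sqrt m$.  Fix $i$ and condition on the $i$th window being
$\alpha$.  For $j\leq M$ with $|j-i|\geq d$, let $X_j$ indicate that the
$j$th window is $\alpha$.  These windows are unaffected by the
conditioning, so $Y=\sum_jX_j$ has a mean $\nu\in[\mu-2d/n^d,\mu]$ that
does not depend on $\alpha$.  Let $\mathcal N_j$ contain the indices at
distance less than $d$ from $j$.  The first term of (\ref{stein}) is at
most $2d/n^d$.  If $|j-j'|=p$ with $0<p<d$, then $\Ex[X_jX_{j'}]$ is
$n^{-d-p}$ when $\alpha$ has period $p$, and $0$ otherwise.  A uniformly
random $\alpha$ has period $p$ with probability $n^{p-d}$, so the second
term averages to at most $2d/n^d$.

Furthermore $\Pr[V_i\neq Y]\leq2d/n^d$, and $\Pi_\nu$ and $\Pi_\mu$ are at
distance at most $2d/n^d$.  Altogether $V_i$ is within distance
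$8d/n^d\in O(\log m/\sqrt m)$ of $\Pi_\mu$.  Apply this to the function
$v\mapsto\log(1+\min(v,m^2))$, whose values lie in $O(\log m)$.  The
truncation does not affect $V_i$, and it changes $L(\mu)$ by at most
$(\mu/m^2)\log e$.  This proves (\ref{mean}).

It follows that
$\Ex[H_\ell(S)]=(M/m)h_n(M/n^\ell)+O(\log^2m/\sqrt m)$.  By (\ref{hbounds})
and (\ref{slope}), replacing $M$ by $m$ costs only $O(\ell\log m/m)$.
Finally, by (\ref{insert}), changing one character of $S$ changes
$H_\ell(S)$ by at most $a=(\ell+1)\log(em)/m$, and we apply McDiarmid's
inequality with $s=a\sqrt{m\ln(2m)}$.
\qed
\end{pf}

Lemma~\ref{poisson} and (\ref{hbounds}) already settle Gagie's question
about growing $\ell$.  Fix $c\geq1$ and $0<\beta<1/c$ and suppose
$m\in O(n^{\ell+1/c-\beta})$.  Then, however $\ell$ varies,
$K(S)\geq(cH_\ell(S)+c\beta\log n-O(1))m$ with high probability.  We can
also say where the transition occurs.

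\begin{thm}
\label{random}
Fix $c\geq1$ and $\kappa>0$.  Let $n\geq2$, $\ell\geq1$ and $\epsilon$
depend on $m$ in such a way that $y=(\log n-\epsilon)/c$ lies in
$[\kappa,\log n-\kappa]$.  Let $\tau^*$ be the solution of $h_n(\tau^*)=y$
and let $m^*=\tau^*n^\ell$.  If $m$ is sufficiently large and $S\in[n]^m$
is uniformly random, then with probability at least $1-2/m$,
\begin{eqnarray*}
K(S)<(cH_\ell(S)+\epsilon)m&\quad\mbox{if}\quad&
m\geq m^*+\sqrt m\log^4m\ ,\\
K(S)>(cH_\ell(S)+\epsilon)m&\quad\mbox{if}\quad&
m\leq m^*-\sqrt m\log^4m\ .
\end{eqnarray*}
Moreover, $u-1\leq\tau^*\leq u/(1-u/n)$ for $u=(n/2^\epsilon)^{1/c}$.  In
particular, if $c>1$ and $\epsilon\geq0$ are fixed and $n\to\infty$, then
$m^*\sim2^{-\epsilon/c}N$.
\end{thm}

\begin{pf}
The bounds on $\tau^*$ follow from (\ref{hbounds}), as $u=2^y$.  With
$\zeta=2^\kappa-1$, they imply $\tau^*\geq\zeta$ and
$\tau^*/n\leq1/\zeta$.

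Let $\tau\in[\tau^*/2,2\tau^*]$ and $x=\max(\tau/n,\zeta/4)$.  Then
$[x,2x]\subseteq[\tau/n,\tau]$, and $x$ lies in a compact subset of
$(0,\infty)$ that depends only on $\kappa$.  By (\ref{slope}),
$\tau h_n'(\tau)\geq A(2x)-A(x)$, which is therefore bounded below by a
positive constant.

Put $s=\log^4m/\sqrt m$.  In the two cases of the theorem, $m/n^\ell$ is at
least $(1+s)\tau^*$ or at most $\tau^*/(1+s)$.  Since $h_n$ is increasing,
$h_n(m/n^\ell)$ is accordingly above or below $y$ by $\Omega(s)$.  By
Kraft's inequality, $K(S)\geq m\log n-\log m$ with probability at least
$1-1/m$.  Together with Lemma~\ref{poisson} this shows that, with
probability at least $1-2/m$,
\[K(S)/m-cH_\ell(S)-\epsilon=c\left(y-h_n(m/n^\ell)\right)+o(s)\ ,\]
which has the required sign.
\qed
\end{pf}

To match Theorem~\ref{comp_varying} for $c$ near $1$ we need a different
source of strings.  We would like to draw each $S_\alpha$ independently,
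with probability proportional to its term in $Z_c(n,k)$.  Such lists need
not fit together into a string, because each context must be entered as
often as it is left.  The next lemma shows that this requirement is cheap.
A random vector is \emph{exchangeable} if permuting its coordinates does
not change its distribution.

\begin{lem}
\label{balance}
Let $n=q2^r$ for integers $q\geq1$ and $r\geq0$.  Let $X_1,\ldots,X_n$ be
independent copies of an exchangeable vector of $n$ non-negative integers
with sum $k$.  Then
\[\Pr[X_1+\cdots+X_n=(k,\ldots,k)]\geq(k+1)^{-n(q+r)}\ .\]
\end{lem}

\begin{pf}
We use induction on $r$.  Suppose $r=0$.  Some vector has probability at
least $(k+1)^{-n}$, and so does each of its $n$ cyclic shifts.  These
shifts sum to $(k,\ldots,k)$, which gives the bound $(k+1)^{-n^2}$.

For $r\geq1$, let $Y$ and $Y'$ be the sums of the first and last $n/2$
vectors.  Let $\sigma$ exchange coordinates $i$ and $i+n/2$ for each
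$i\leq n/2$.  Let $U$ be the set of non-negative integer vectors $v$ with
$v+\sigma v=(k,\ldots,k)$, so $|U|=(k+1)^{n/2}$.  Adding the two halves of
each $X_i$ gives an exchangeable vector of length $n/2$ with sum $k$.  By
induction, $\Pr[Y\in U]\geq(k+1)^{-(n/2)(q+r-1)}$.  By independence,
exchangeability and the Cauchy-Schwarz inequality, the probability we want
is at least
\[\sum_{v\in U}\Pr[Y=v]\Pr[Y'=\sigma v]=\sum_{v\in U}\Pr[Y=v]^2
\geq\frac{\Pr[Y\in U]^2}{|U|}\geq(k+1)^{-n(q+r)}\ .\]
\qed
\end{pf}

We turn balanced lists into a string with the last-exit argument of van
Aardenne-Ehrenfest and de Bruijn~\cite{AB51}.  The \emph{de Bruijn graph}
has vertex set $[n]^\ell$ and an edge labelled $b$ from $a\omega$ to
$\omega b$, for all $a,b\in[n]$ and $\omega\in[n]^{\ell-1}$.  A cyclic de
Bruijn sequence of order $\ell$ traces a Hamiltonian cycle in this graph.

\begin{lem}
\label{tour}
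Let $c\geq1$, $k\geq0$ and $n'=q2^r\leq n$, and let $m=(k+1)n^\ell+\ell$.
Then
\[R_c(m)\geq n'n^{\ell-1}\log Z_c(n',k)-n^\ell(q+r+c)\log(e(k+1))\ .\]
\end{lem}

\begin{pf}
For each $\omega\in[n]^{\ell-1}$ and $a\leq n'$, independently draw a list
$x_{a\omega}\in[n']^k$, giving $x$ probability
$2^{-ckH_0(x)}/Z_c(n',k)$.  For $a>n'$ let $x_{a\omega}=a^k$.  Call the
outcome \emph{balanced} if, for every $\omega$, each character occurs
exactly $k$ times in total in $x_{1\omega},\ldots,x_{n\omega}$.  Applying
Lemma~\ref{balance} to the vectors of character counts, once for each
$\omega$, gives
\begin{equation}
\label{weight}
\sum_{\mathrm{balanced}}\ \prod_\alpha2^{-ckH_0(x_\alpha)}
\geq Z_c(n',k)^{n'n^{\ell-1}}(k+1)^{-n^\ell(q+r)}\ .
\end{equation}

Fix a Hamiltonian cycle and a vertex $\alpha_0$.  Given a balanced outcome,
append to each $x_\alpha$ the label of the cycle's edge out of $\alpha$.
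The lists now describe a multigraph in which every vertex has in-degree and
out-degree $k+1$.  Walk from $\alpha_0$, always taking the first unused
edge in the current vertex's list.  The walk can stop only at $\alpha_0$,
with that list exhausted.  Since the walk is closed, a vertex whose list is
exhausted has had all its incoming edges used.  One of these is last in the
list of its predecessor on the cycle, so that list is exhausted too.  Going
backwards around the cycle, we see the walk uses every edge.

Let $S$ be $\alpha_0$ followed by the labels along the walk.  Then $S$ has
length $m$ and each $S_\alpha$ is the extended list of $\alpha$, so
different outcomes give different strings.  By (\ref{insert}),
\[mH_\ell(S)\leq\sum_\alpha kH_0(x_\alpha)+n^\ell\log(e(k+1))\ .\]
Kraft's inequality gives $2^{R_c(m)}\geq\sum_S2^{-cmH_\ell(S)}$, and the
claim follows from (\ref{weight}).
\qed
\end{pf}

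\begin{thm}
\label{tradeoff}
If $n\to\infty$ and $1<c\in o(\log n)$, then, uniformly in $\ell\geq1$,
\[\sup_mR_c(m)\sim c\,n^{\ell+1}\log G(n^{1/c-1})\ .\]
\end{thm}

\begin{pf}
The right-hand side is $n^\ell\Gamma$, so Theorem~\ref{comp_varying} gives
the upper bound.  If $\delta$ is large, then (\ref{lower}) with
$m_0=m=\lceil N/e\rceil$ gives $R_c(m)\geq c\gamma N-O(cn^\ell)$, with an
absolute constant.  This suffices by (\ref{large}).

Suppose $\delta$ is small and let $t=\delta\ln n$.  Choose $r$ with
$\sqrt n/2<2^r\leq\sqrt n$, and let $q=\lfloor n/2^r\rfloor$ and $n'=q2^r$.
Then $n'\sim n$ and $q+r\in O(\sqrt n)$.  Let $a_k$ be $e^{-tk}$ times the
coefficient of $z^k$ in $G(z)^{n'}$.  In (\ref{types}) we have $w_k\leq1$
and $\prod_a(k_a/k)^{\delta k_a}\geq n^{-\delta k}=e^{-tk}$, so
$Z_c(n',k)\geq a_k$.

The numbers $a_k$ sum to $2^{n'g(t)}$.  After normalization they form the
distribution of a sum of $n'$ independent variables, each with mean at most
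$\sum_jje^{-tj}\leq1/t^2$.  By Markov's inequality, at least half the total
comes from $k\leq2n/t^2$.  For some such $k$, therefore,
\[\log Z_c(n',k)\geq n'g(t)-O(\log(n/\delta))\quad\mbox{and}\quad
\log(k+1)\in O(\log(n/\delta))\ .\]
For the corresponding $m$, Lemma~\ref{tour} gives
\[R_c(m)\geq n^\ell\left((1-o(1))ng(t)
-O\left(\sqrt n\log(n/\delta)\right)\right)\ ,\]
which is $(1-o(1))n^\ell\Gamma$ by (\ref{small}).
\qed
\end{pf}

For example, if $c=1+t/\ln n$ with $t>0$ fixed, then the best additive term
valid for all lengths is asymptotic to $g(t)n^{\ell+1}$.  Finally, we show
that the constant in Lemma~\ref{comp_pds} is optimal.

\begin{thm}
\label{incomp_pds}
Fix $c>1$ and $\epsilon>0$.  Let $B$ be the least number of bits that
suffices, for every distribution $P$ over $[n]$, to store a distribution
$Q$ with $D(P\|Q)<(c-1)H(P)+\epsilon$.  Then
$B\sim c\gamma(n/2^\epsilon)^{1/c}$ as $n\to\infty$.
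\end{thm}

\begin{pf}
Lemma~\ref{comp_pds} gives the upper bound.  Let
$u=(n/2^\epsilon)^{1/c}$ and $k=\lceil u/e\rceil$.  For $x\in[n]^k$, let
$P$ be the distribution of characters in $x$, so $H(P)\leq\log k$.  If $Q$
is the distribution stored for $P$, then $k$ independent draws from $Q$
produce $x$ with probability
\[2^{-k(H(P)+D(P\|Q))}\geq(2^\epsilon k^c)^{-k}\ .\]
Fewer than $2^{B+1}$ distributions can be stored, and each assigns total
probability $1$ to $[n]^k$.  Hence
$2^{B+1}\geq n^k(2^\epsilon k^c)^{-k}=(u/k)^{ck}$, and so
$B\geq c\gamma u-O(1)$.
\qed
\end{pf}


\section{Future work}
\label{future_work}

Our worst-case constants require $n\to\infty$.  For fixed $n$ and $c>1$ and
growing $\ell$, Lemma~\ref{prefix} and Theorem~\ref{main} show that
$\sup_mR_c(m)\in\Theta(n^\ell)$, but we have not found a leading constant.
In that setting our bound on the cost of making the lists $S_\alpha$ fit
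together is no longer negligible, so a finer count of walks in the de
Bruijn graph seems necessary.

We have not tried to optimize the window in Theorem~\ref{random}, and it
would be interesting to know its true width and the limiting distribution
inside it.  We have also ignored time and memory.  It is natural to ask
whether a fast one-pass algorithm with small memory, such as that
of~\cite{GM07}, can attain the trade-off in Theorem~\ref{tradeoff}.


\begin{thebibliography}{99}

\bibitem{AB51}
T.~van Aardenne-Ehrenfest and N.~G. de~Bruijn.
Circuits and trees in oriented linear graphs.
\emph{Simon Stevin}, 28:203--217, 1951.

\bibitem{AGG89}
R.~Arratia, L.~Goldstein and L.~Gordon.
Two moments suffice for Poisson approximations: the Chen-Stein method.
\emph{Annals of Probability}, 17:9--25, 1989.

\bibitem{Cov73}
T.~M. Cover.
Enumerative source encoding.
\emph{IEEE Transactions on Information Theory}, 19:73--77, 1973.

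\bibitem{Eli75}
P.~Elias.
Universal codeword sets and representations of the integers.
\emph{IEEE Transactions on Information Theory}, 21:194--203, 1975.

\bibitem{Gag06}
T.~Gagie.
Large alphabets and incompressibility.
\emph{Information Processing Letters}, 99:246--251, 2006.
arXiv:cs/0506056.

\bibitem{Gag09}
T.~Gagie.
\emph{New Algorithms and Lower Bounds for Sequential-Access Data
Compression}.
Thesis, 2009.  arXiv:0902.0133.

\bibitem{GM07}
T.~Gagie and G.~Manzini.
Space-conscious compression.
In \emph{Proceedings of the 32nd Symposium on Mathematical Foundations of
Computer Science}, 2007.

\bibitem{GNNO15}
T.~Gagie, G.~Navarro, Y.~Nekrich and A.~Ord\'o\~nez.
Efficient and compact representations of prefix codes.
\emph{IEEE Transactions on Information Theory}, 61, 2015.
arXiv:1410.3438.

\bibitem{Gan18}
M.~Ga\'nczorz.
Entropy bounds for grammar compression.
arXiv:1804.08547, 2018.

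\bibitem{JS04}
P.~Jacquet and W.~Szpankowski.
Markov types and minimax redundancy for Markov sources.
\emph{IEEE Transactions on Information Theory}, 50:1393--1402, 2004.

\bibitem{KLV07}
H.~Kaplan, S.~Landau and E.~Verbin.
A simpler analysis of Burrows-Wheeler-based compression.
\emph{Theoretical Computer Science}, 387:220--235, 2007.

\bibitem{LV97}
M.~Li and P.~Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, 2nd edition, 1997.

\bibitem{Man01}
G.~Manzini.
An analysis of the Burrows-Wheeler Transform.
\emph{Journal of the ACM}, 48:407--430, 2001.

\bibitem{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188.  Cambridge University
Press, 1989.

\bibitem{OS04}
A.~Orlitsky and N.~P. Santhanam.
Speaking of infinity.
\emph{IEEE Transactions on Information Theory}, 50:2215--2230, 2004.

\bibitem{Pan03}
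L.~Paninski.
Estimation of entropy and mutual information.
\emph{Neural Computation}, 15:1191--1253, 2003.

\bibitem{Sht87}
Y.~M. Shtarkov.
Universal sequential coding of single messages.
\emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{SW12}
W.~Szpankowski and M.~J. Weinberger.
Minimax pointwise redundancy for memoryless models over large alphabets.
\emph{IEEE Transactions on Information Theory}, 58:4094--4104, 2012.

\bibitem{TJW18}
K.~S. Tatwawadi, J.~Jiao and T.~Weissman.
Minimax redundancy for Markov chains with large state space.
arXiv:1805.01355, 2018.

\bibitem{YB17}
X.~Yang and A.~R. Barron.
Minimax compression and large alphabet approximation through
Poissonization and tilting.
\emph{IEEE Transactions on Information Theory}, 63, 2017.

\end{thebibliography}

\end{document}
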